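# Optimal Convergence Rates in Beacon-referenced Cyclic Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast $n$ agents in beacon-referenced cyclic pursuit can converge locally to a circling formation, with the rate measured per radian of orbit. The agents share a speed, a gain and a beacon angle. We consider equilibria at which all agents have the same bearing offset, and which are either equally spaced or have no agent's target behind it. In this class no choice of parameters gives a rate above $C/\sqrt n$, where $C$ is an absolute constant. For every fixed attention weight, this order is attained on a regular $n$-gon in which each agent pursues an agent on the order of $\sqrt n$ places ahead. If the pursuit cycle winds $m=o(\sqrt n)$ times around the beacon, the optimal rate in the class is $(1+o(1))\pi m/n$.

## 1. Introduction

Galloway and Dey [1] combined the constant bearing (CB) pursuit law [3] with a bearing term toward a fixed beacon. They showed that a cycle of such agents has circling equilibria whose radius and spacing are set by the control parameters, and they determined stability for two agents. Their later work [2] treats $n$ identical, equally spaced agents and derives necessary conditions for stability from a family of complex cubics. These results leave open how fast a large formation can converge.

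In this paper we optimize the local convergence rate over all the parameters of the law. We work on the branch of equilibria used for the stability analyses in [1, 2], and assume that the formation is either equally spaced or has no target behind its pursuer. Under these restrictions, and for a fixed attention weight, the optimal rate has order $n^{-1/2}$. If each agent must pursue the next one along the circle, the optimum drops to $(1+o(1))\pi/n$. Both optima are reached by identical, equally spaced agents. Uneven spacing therefore improves neither the order in the first case nor the leading constant in the second.

Star polygons appear as equilibria of unicycle pursuit in [4]. Here they make the collective faster, although each agent still watches only one other agent and the beacon. Other ways to speed up a collective include hierarchical links [5] and agent-dependent gains [6]. The upper bound is related in spirit to the loss of stability in large consensus networks [7], but here the parameters may depend on $n$, and uneven spacing rules out a decomposition into Fourier modes. Our findings also contrast with the beacon-free law of [8], for which, at the gain studied there, every formation that winds more than once is unstable.

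## 2. Modeling the interaction

### 2.1 The closed-loop system

We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and place the beacon at the origin. Agent $i$ has position $r_i$ and heading $\vartheta_i$, and pursues agent $i+1$ modulo $n$, where $n\ge2$. We retain the assumptions of [1]:

- (A1) All agents have unit speed.
- (A2) All gains equal a common value $\mu>0$.
- (A3) All agents have the same desired bearing $\alpha_0$ to the beacon.

Let $\lambda\in(0,1)$ be the attention weight and put $\ell=1-\lambda$. Define $\beta_i=\arg(r_{i+1}-r_i)$ and the bearings $\kappa_i=\beta_i-\vartheta_i$ and $\kappa_{ib}=\arg(-r_i)-\vartheta_i$. The system of [1] is
$$
\dot r_i=e^{j\vartheta_i},\qquad
\dot\vartheta_i=\lambda\mu\sin(\kappa_{ib}-\alpha_0)+\ell\mu\sin(\kappa_i-\alpha_i)+\ell\dot\beta_i. \tag{1}
$$

### 2.2 Circling equilibria

Reflection reverses the direction of travel and negates the angle parameters, so we consider only counter-clockwise circling. On a circle of radius $R$ about the beacon we have $\kappa_{ib}=\pi/2$ and $\kappa_i\in(0,\pi)$, and agent $i+1$ leads agent $i$ by the angle $2\kappa_i$. Such a motion solves (1) exactly when
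$$
\lambda=\mu R\,[\lambda\cos\alpha_0+\ell\sin(\kappa_i-\alpha_i)]\quad\text{for all } i. \tag{2}
$$
Closure of the cycle gives $\sum_i\kappa_i=m\pi$. We call the positive integer $m$ the *winding number*.

An equilibrium is *admissible* if it satisfies the following conditions.

- (B1) The offset $\kappa_i-\alpha_i$ is the same for all agents. This is the "leftmost branch" of [1].
- (B2) The formation is *forward*, meaning that $\kappa_i\le\pi/2$ for all $i$, or it is equally spaced, meaning that all $\kappa_i$ are equal.

Every spacing can be realized under (B1) by a suitable choice of the $\alpha_i$.

The gain $\mu$ rescales length and time together [2]. We therefore measure time in units of $R$, so that one revolution takes time $2\pi$. The *rate* $\gamma$ of an equilibrium is minus the largest real part of an eigenvalue of the linearization, after removing the zero eigenvalue due to rotation about the beacon. We call the equilibrium *stable* if $\gamma>0$. Its slowest mode then contracts by the factor $e^{-2\pi\gamma}$ per revolution.

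Throughout, $A\lesssim B$ means $A\le CB$ with an absolute constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

## 3. Linearized dynamics

At an equilibrium, define
$$
a=\lambda\mu R\sin\alpha_0,\qquad b_i=\ell\mu R\cos(\kappa_i-\alpha_i),\qquad c_i=\cot\kappa_i,
$$
$$
P_i(s)=s\big(s^2+(a+b_i)s+\lambda\big),\qquad N_i(s)=\tfrac12(b_i+\ell s)(1+c_is).
$$

**Proposition 3.1.** *The characteristic polynomial of the linearization, in the rotating frame, is*
$$
\chi(s)=\prod_{i=1}^n\big(P_i(s)+N_i(s)\big)-\prod_{i=1}^nN_i(s). \tag{3}
$$

*Proof.* Write $r_i=Re^{j(t+\phi_i)}(1+x_i+jy_i)$ and $\vartheta_i=t+\phi_i+\pi/2+\eta_i$, where $\phi_{i+1}-\phi_i=2\kappa_i$ modulo $2\pi$. To first order, the first equation of (1) gives $x_i=-\dot y_i$ and $\eta_i=y_i+\ddot y_i$. The variation of $\kappa_{ib}$ is $y_i-\eta_i=-\ddot y_i$. The variation of $\beta_i$ is
$$
\delta\beta_i=\tfrac12(y_i+y_{i+1})-\tfrac12c_i(x_{i+1}-x_i)
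=y_i+\tfrac12(1+c_i\partial_t)(y_{i+1}-y_i).
$$
The steering equation becomes $\dot\eta_i=-a\ddot y_i+b_i(\delta\beta_i-\eta_i)+\ell\,\partial_t\delta\beta_i$, that is,
$$
P_i(\partial_t)\,y_i=N_i(\partial_t)\,(y_{i+1}-y_i).
$$
The determinant of this cyclic system is (3). ∎

For identical, equally spaced agents, (3) factors into the cubics found in [2]. A similar difference of products arises for the law studied in [8].

Under (B1) we write $b_i=b$, $d=a+b$, $p(s)=s^2+ds+\lambda$ and $P=sp$. We also set
$$
v=\frac1s,\qquad E(s)=\frac{2p(s)}{b+\ell s},\qquad h(s)=sE(s),\qquad q(T)=\prod_i(T+c_i).
$$
Then $\chi=(F-1)\prod_iN_i$, where
$$
F(s)=\prod_i\Big(1+\frac{h}{1+c_is}\Big)=\frac{q(v+E)}{q(v)}. \tag{4}
$$
Thus a solution of $F(s)=1$ with $s\neq0$ is an eigenvalue.

Moreover $\chi=PH$, where $H$ is monic of degree $3(n-1)$ and $H(0)=n(b/2)^{n-1}$. At a stable equilibrium we therefore have $b\ne0$, and
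$$
\frac{H(s)}{H(0)}=\Big(1+\frac{\ell s}{b}\Big)^{n-1}\,\frac{F-1}{nh}\,\prod_i(1+c_is). \tag{5}
$$
Let $\bar c$ be the mean of the $c_i$. Since
$$
\frac{F-1}{nh}=1-\bar cs+\frac{(n-1)\lambda}{b}s+O(s^2),
$$
we obtain $H'(0)/H(0)=(n-1)(1/b+\bar c)$. This number is the sum of $-1/s_k$ over the roots $s_k$ of $H$, and each term has real part in $(0,1/\gamma]$. The roots of $p$ also lie in $\operatorname{Re}s\le-\gamma$. Hence every stable equilibrium satisfying (B1) obeys
$$
\gamma^2\le\lambda<1,\qquad 0<d\le\frac{2\lambda}{\gamma},\qquad 0<\frac1b+\bar c\le\frac3\gamma. \tag{6}
$$

For equal spacing, all $N_i$ equal one polynomial $N$, and
$$
\chi=\prod_{\omega^n=1}\big(P+(1-\omega)N\big). \tag{7}
$$

## 4. Fast convergence on star polygons

We choose the parameters so that the slow eigenvalues are drawn toward the zero of $N$ at $s=-\tan(\pi m/n)$.

**Proposition 4.1.** *Let $R>0$ and $1\le m<n/2$, and suppose that $\tau=\tan(\pi m/n)\le\lambda/3$. Choose*
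$$
\alpha_0=\arctan\Big(\frac{2\tau}{\lambda}+\frac1{2\tau}\Big),\qquad
\alpha_i=\frac{\pi m}{n}-\frac\pi2+\alpha_0\ \ (1\le i\le n),\qquad
\mu=\frac{\lambda}{R\cos\alpha_0}.
$$
*Then the formation of radius $R$ with all $\kappa_i=\pi m/n$ is an admissible equilibrium, and*
$$
\gamma\ \ge\ \tau\Big(1-\frac{n\tau^2}{\ell}\Big). \tag{8}
$$

*Proof.* We have $\kappa_i-\alpha_i=\pi/2-\alpha_0$, so (2) holds. Put $\tau'=\lambda/(2\tau)\ge3/2$. Then
$$
d=\lambda\tan\alpha_0=2\tau+\tau',\qquad b=\ell d,\qquad p=(s+2\tau)(s+\tau').
$$
The factor $\omega=1$ in (7) has roots $0$, $-2\tau$ and $-\tau'$.

Let $s$ be a root of another factor, and suppose that $y=s+\tau$ has $\operatorname{Re}y\ge0$. Since $N(0)\ne0$, we have $s\ne0$. The function $g=2N/P$ takes the value $-2/(1-\omega)$ at $s$, so
$$
\operatorname{Re}g=-1,\qquad |g|\le\frac1{\sin(\pi/n)}\le\frac n2.
$$
Partial fractions give
$$
g=\frac\ell\tau\,\frac{(s+\tau)(s+d)}{s(s+2\tau)(s+\tau')}
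=\frac\ell\tau\Big[\frac{B_0}{s}+\frac{B_1}{s+2\tau}-\frac{B_2}{s+\tau'}\Big],
$$
where
$$
B_0=\frac{\tau'+2\tau}{2\tau'},\qquad B_1=\frac{\tau'}{2(\tau'-2\tau)}\ge B_0,\qquad B_2=\frac{2\tau(\tau'-\tau)}{\tau'(\tau'-2\tau)}.
$$
The contribution of the last term to $g$ has modulus at most $2\ell/(\tau'^2-\lambda)<1$. If $|y|\ge\tau$, then
$$
\frac1s+\frac1{s+2\tau}=\frac{2}{y-\tau^2/y}
$$
has nonnegative real part, as does $(B_1-B_0)/(s+2\tau)$. This would give $\operatorname{Re}g>-1$. Hence $|y|<\tau$.

Since $|s+d|\ge|s+\tau'|$, it follows that
$$
\frac n2\ge|g|\ge\frac\ell\tau\,\frac{|y|}{|y^2-\tau^2|}\ge\frac{\ell|y|}{2\tau^3}.
$$
Therefore $\operatorname{Re}s\le-\tau+n\tau^3/\ell$, which proves (8). ∎

## 5. Upper bounds on the rate

Let $\mathcal Q$ denote the closed first quadrant. We locate eigenvalues in $\mathcal Q$ in two ways. The first is path lifting: under a nonconstant rational function, a ray coming in from infinity lifts to a path starting at any pole, in any direction in which the function has the argument of that ray. The second is the following form of the Poincaré–Miranda theorem.

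**Lemma 5.1.** *Let $X,Y$ be continuous real functions on $\{s\in\mathcal Q:R_1\le|s|\le R_2\}$, where $0<R_1<R_2$. Suppose that $X<0$ on the inner arc, $X>0$ on the outer arc, and $Y\le0$ on the real side. Suppose also that $Y>0$ at every point of the imaginary side where $X=0$. Then $X$ and $Y$ have a common zero.*

*Proof.* By compactness, $Y+K|X|\arg s$ is nonnegative on the imaginary side for large $K$. It is nonpositive on the real side. In polar coordinates, this function and $X$ thus have the signs on opposite sides of a rectangle that the Poincaré–Miranda theorem [9] requires for a common zero. ∎

### 5.1 Constraints on the parameters

**Lemma 5.2.** *Every stable admissible equilibrium has $b>0$.*

*Proof.* Suppose that $b<0$. If $n$ is even, then $H(0)<0$, so $H$ has a positive root. Assume therefore that $n$ is odd. By (6) we have $\bar c>0$, so (B2) gives $c_i\ge0$ for all $i$. Put
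$$
s_0=\frac{|b|}{\ell},\qquad Z_i=\frac{s}{1+c_is}\cdot\frac{p(s)}{|b|-\ell s},\qquad G=\prod_i(2Z_i-1)=-F.
$$
For $s\in\mathcal Q$ with $\theta=\arg s>0$, the factors $s/(1+c_is)$, $p$ and $1/(|b|-\ell s)$ have arguments in $(0,\theta]$, $(0,2\theta)$ and $(0,\pi-\theta)$, respectively. Thus $\arg Z_i\in(0,2\pi)$. It follows that $2Z_i-1$ has a continuous argument in $(0,2\pi)$, which is at least $\min(\arg Z_i,\pi)$. Let $\Theta$ be the sum of these $n$ arguments.

Consider $s=jw$. If $0<w\le1$, then $\arg Z_i>\operatorname{arccot}(c_iw)\ge\kappa_i$. If $w>1$, then $\arg Z_i>\arg p>\pi/2$. In both cases $\Theta>\pi$. At the origin and on $(s_0,\infty)$, the boundary value of $\Theta$ is $n\pi>\pi$.

Lift the ray $(-\infty,-1]$ under $G$, starting from the pole $s_0$ in the direction where $\Theta=\pi$. The path can reach the boundary of $\mathcal Q$ only on $(0,s_0)$. If it does, then $G=-1$ somewhere in that interval, because $G\to+\infty$ as $s\uparrow s_0$. Otherwise the path ends at an interior point where $G=-1$. In either case there is an eigenvalue with positive real part. ∎

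**Lemma 5.3.** *Every stable admissible equilibrium has $b\gtrsim n\lambda\gamma$.*

*Proof.* First suppose that the equilibrium is not forward. Then it is equally spaced, $n\ge3$, and all $c_i$ equal some $c<0$. For the factor of (7) with $\omega=e^{2\pi j/n}$, the sum of $-1/s_k$ over its three roots is
$$
\frac{2\lambda}{(1-\omega)b}+\frac\ell b+c.
$$
Its imaginary part is $\lambda\cot(\pi/n)/b$, and its modulus is at most $3/\gamma$. This proves the claim in this case.

For forward equilibria, (6) gives $1/b\le3/\gamma$ and $\bar c\le3/\gamma$. Suppose that $b/(n\lambda\gamma)\to0$ along a sequence. Then $n\to\infty$, and $\varrho=\pi b/(n\lambda)=o(\gamma)$.

Put $s=\varrho\zeta$ with $|\zeta-j|\le1/2$. By (6), $nh=2\pi\zeta(1+o(1))$. Also $|1+c_is|\ge1/2$, so
$$
\frac1n\sum_i\Big|\frac1{1+c_is}-1\Big|\le2\bar c\,|s|=o(1).
$$
Hence $F\to e^{2\pi\zeta}$ uniformly on this disc. By Hurwitz's theorem there is a nonzero eigenvalue of modulus $O(\varrho)=o(\gamma)$, which contradicts the definition of $\gamma$. ∎

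### 5.2 A branch of the equation $q(T)=q(v)$

For uneven spacing, the following map plays the role of the first Fourier mode. Let $\mathcal V=\{v\ne0:\operatorname{Re}v\ge0,\ \operatorname{Im}v\le0\}$ and $L(T)=\sum_i\operatorname{Log}(T+c_i)$, with arguments taken in $(-\pi,\pi]$.

**Lemma 5.4.** *Let $n\ge3$ and $0\le c_1\le\dots\le c_n$. There is a continuous map $T:\mathcal V\to\mathbb C$ such that*
$$
L(T(v))=L(v)+2\pi j,\qquad \operatorname{Im}T(v)\ge\operatorname{Im}v, \tag{9}
$$
*and such that $\operatorname{Re}T(v)<0$ implies $\operatorname{Im}T(v)\ge0$.*

*Proof.* The function $L$ is a Schwarz–Christoffel map onto a comb domain (see [10]). It maps $\mathbb C\setminus(-\infty,-c_1]$ conformally onto the strip $\{W:|\operatorname{Im}W|<n\pi\}$, from which leftward horizontal half-lines are removed at some of the heights $\pm\pi,\dots,\pm(n-1)\pi$. The upper half-plane corresponds to $\operatorname{Im}W>0$, and the inverse extends continuously to each side of each half-line. We define $T(v)=L^{-1}(L(v)+2\pi j)$, taking the limit from below at height $2\pi$.

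If $\operatorname{Im}L(v)>-\pi$, then $L(v)+2\pi j$ has height in $(\pi,2\pi]$. Thus $T(v)$ is defined and $\operatorname{Im}T(v)\ge0$.

If $\operatorname{Im}L(v)\le-\pi$, follow the solution of $dz/d\theta=j/L'(z)$ from $z(0)=v$. Along it, $L(z)=L(v)+j\theta$. Below the real axis in $\mathcal V$ we have $\operatorname{Im}L'>0$ and $\operatorname{Re}L'\ge0$, so the solution moves to the right and does not descend. It stays bounded because $|q(z)|$ is constant. It reaches the positive real axis at $\theta=|\operatorname{Im}L(v)|$, and by symmetry it reaches $\bar v$ at $\theta=2|\operatorname{Im}L(v)|\ge2\pi$. Hence $L(v)+2\pi j$ lies in the open comb domain, and $T(v)=z(2\pi)$ satisfies $\operatorname{Re}T(v)\ge0$ and $\operatorname{Im}T(v)\ge\operatorname{Im}v$.

Continuity follows from that of $L^{-1}$. ∎

### 5.3 The bound in terms of the number of agents

**Proposition 5.5.** *There is an absolute constant $C$ such that every admissible equilibrium, for every choice of $\lambda,\mu,\alpha_0,\dots,\alpha_n$, has $\gamma\le C/\sqrt n$.*

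*Proof.* Otherwise there is a sequence of stable admissible equilibria with $\varepsilon=1/(n\gamma^2)\to0$. Since $\gamma<1$, we have $n\to\infty$. We will produce a nonzero eigenvalue in $\mathcal Q$ for all sufficiently late terms of a subsequence.

Put $w_0=2\sqrt\lambda$. By (6) and Lemma 5.3,
$$
d\lesssim\varepsilon n\gamma,\qquad \frac db\lesssim\varepsilon,\qquad \frac{w_0}{b}\lesssim\varepsilon,\qquad \frac{w_0^2(w_0+d)}{b}\lesssim\varepsilon. \tag{10}
$$
For $s\in\mathcal Q$ with $|s|=r\ge w_0$, we have $\arg E\in(-\pi/2,\pi)$ and
$$
|E(s)|\asymp E_*(r):=\frac{r(r+d)}{b+\ell r}.
$$
In particular, for each fixed $K$, we have $h=o(1)$ uniformly on the part of $\mathcal Q$ where $w_0\le|s|\le Kw_0$.

On the imaginary axis,
$$
E(jw)=2\,\frac{b(\lambda-w^2)+\ell dw^2+jw\,[bd+\ell(w^2-\lambda)]}{b^2+\ell^2w^2}.
$$
For $w\ge w_0$ and $d\le b/4$, this gives
$$
\frac\pi2<\arg E(jw)<\pi,\qquad
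\frac{\operatorname{Im}E(jw)}{|\operatorname{Re}E(jw)|}\le2\Big(\frac dw+\frac{\ell w}{b}\Big). \tag{11}
$$

For a forward equilibrium, define the increasing function $M(r)=\sum_ir/(1+c_ir)$ and the number $A=E_*(w_0)M(w_0)$. After passing to a subsequence, one of three cases holds.

**Case 1: equal spacing with $c_i=c<0$.** By (6), $|c|<1/b$, so $|c|w_0=o(1)$. Consider
$$
Z=\frac{P}{2N}=\frac{E}{2(v+c)}
$$
on $\{s\in\mathcal Q:|s|\ge w_0\}$. It has a simple pole at $1/|c|$, and $Z=o(1)$ on the inner arc. Take $\arg Z=\arg E-\arg(v+c)$ with $\arg(v+c)\in[-\pi,0]$. This argument equals $0$ or $\pi$ on the real side. By (11), it exceeds $\pi$ on the imaginary side.

Choose $\omega=e^{2j\theta}$ with $\omega^n=1$ and $\pi/4\le\theta<\pi/2$. The number $(\omega-1)/2$ has argument $\pi/2+\theta\in(\pi/2,\pi)$ and modulus at least $1/\sqrt2$. Lift the ray from infinity to this number, starting at the pole and entering $\mathcal Q$. The lift can meet neither side nor the inner arc. It therefore ends at a point of $\mathcal Q$ where $Z=(\omega-1)/2$. By (7), this point is an eigenvalue.

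**Case 2: forward equilibria with $A\ge A_0$ for some fixed $A_0>0$.** Work on the quarter annulus $w_0\le|s|\le Kw_0$, where $K$ will be fixed below. There $|E|/|v+c_i|\le|h|=o(1)$, so $F=e^\Phi$ with
$$
\Phi=EG,\qquad G=\sum_i\int_0^1\frac{d\theta}{v+c_i+\theta E}.
$$
The $i$-th summand is $(1+o(1))/(v+c_i)$, and $1/(v+c_i)\in\mathcal Q$. Hence $|G|\asymp M(|s|)$ and $\arg G\in(-\pi/4,3\pi/4)$.

On the real side, $E$ and $G$ are positive. On the imaginary side, $\operatorname{Im}G>0$ because $|E|<|v|$. By (11), the function $Y=\arg E+\arg G-\pi/2$ is therefore negative on the real side and positive on the imaginary side.

Eventually $\ell Kw_0\le b$, and then $E_*(Kw_0)\ge KE_*(w_0)/2$. Thus $|\Phi|\lesssim A$ on the inner arc and $|\Phi|\gtrsim KA$ on the outer arc. Fix $K$ large enough in terms of $A_0$. Then there is an integer $k\ge1$ for which $X=|\Phi|-2\pi k$ is negative on the inner arc and positive on the outer arc. Lemma 5.1 gives a point where $\Phi=2\pi jk$, which is an eigenvalue.

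**Case 3: forward equilibria with $A\to0$.** Since (3) is symmetric in the $c_i$, we may order them increasingly. Let $T$ be the map of Lemma 5.4, and put $D=T(v)-v$. Then $D\ne0$ and $\operatorname{Im}D\ge0$. We apply Lemma 5.1, with inner radius $w_0$, to
$$
X=|E|-|D|,\qquad Y=\arg E-\arg D,\qquad \arg D\in[0,\pi].
$$
At a common zero we have $v+E=T(v)$, so $F=1$ by (4) and (9).

On the inner arc $X<0$. Indeed, $|D|\le|E|=o(|v|)$ would give
$$
2\pi=|L(T)-L(v)|\lesssim|E|\,M(w_0)\lesssim A.
$$
On a sufficiently large outer arc $X>0$, since $|E|\to\infty$ while $q(T)=q(v)$ keeps $D$ bounded. On the real side $Y\le0$, since $E>0$.

It remains to exclude a point $s=jw$, $w\ge w_0$, at which $|D|=|E|$ and $\arg D\ge\arg E$. At such a point $\operatorname{Re}D<0$ by (11). Lemma 5.4 then lets us write
$$
v=-jy,\qquad T=-x+j\eta,\qquad y=1/w,\quad x>0,\quad\eta\ge0.
$$
Put $\delta=(\eta+y)/x$. From (11) and the imaginary part of (9), we obtain
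$$
\delta\le2y\Big(d+\frac{\ell w^2}{b}\Big),\qquad
\sum_i\arg(T+c_i)+\sum_i\arctan\frac y{c_i}=2\pi. \tag{12}
$$
Every term in the two sums is nonnegative; we read $\arctan(y/0)$ as $\pi/2$.

*Step 1: $\delta$ is small.* By (6), at least $n/2$ indices satisfy $c_i\le6/\gamma$. The second sum in (12) is thus at least $(n/2)\arctan(\gamma y/6)$. It follows that
$$
n\gamma y\lesssim\sum_i\arctan\frac y{c_i}\le2\pi. \tag{13}
$$
If $x$ or $\eta$ exceeded $6/\gamma$, each of these indices would contribute at least $\pi/4$ to the first sum in (12), which is impossible for large $n$. Hence $|E|=|D|\lesssim1/\gamma$, and so $w^2\lesssim(b+w)/\gamma$.

By (13), $w\gtrsim n\gamma=1/(\varepsilon\gamma)$, so the term $w/\gamma$ is $O(\varepsilon w^2)$. We conclude that $w^2/b\lesssim1/\gamma=\varepsilon n\gamma$. Together with (10), (12) and (13), this gives
$$
\delta\lesssim\varepsilon n\gamma y\lesssim\varepsilon. \tag{14}
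$$

*Step 2: $c_i>3x/4$ for all $i\ge2$.* An index with $c_i\le3x/4$ contributes at least $\pi-4\delta$ to the first sum in (12). Two such indices would leave at most $8\delta$ for the second sum. This contradicts (13) and (14).

*Step 3: estimating a product in two ways.* For $i\ge2$ put $t_i=x/c_i<4/3$. Let $S=\sum_{i\ge2}t_i$ and $\Lambda=(\eta+y)/y\ge1$. The indices with $c_i\le6/\gamma$, together with (14), give
$$
S\gtrsim n\gamma x=\frac{n\gamma y\,\Lambda}{\delta}\gtrsim\frac\Lambda\varepsilon.
$$
Thus $S\to\infty$, and eventually $\Lambda\le S$.

For $i\ge2$ we have $y/c_i\le4\delta/3$, so
$$
f_i:=\frac{T+c_i}{v+c_i}=1-t_i\,\frac{1-j\delta}{1-jy/c_i}=1-t_i+O(\delta t_i).
$$
Since $|1-t_i|\le1-t_i/2$, both $|f_i|$ and $|1-t_i|$ are at most $1-t_i/4$. Compare $\Pi=\prod_{i\ge2}f_i$ with the real number $\prod_{i\ge2}(1-t_i)$, replacing one factor at a time. This yields
$$
|\Pi|\le e^{-S/4},\qquad |\operatorname{Im}\Pi|\lesssim\delta Se^{-S/4}. \tag{15}
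$$

On the other hand, $q(T)=q(v)$ gives $\Pi=(v+c_1)/(T+c_1)$. The first bound in (15) implies $c_1\le e^{-S/4}(c_1+2x)$, and therefore $c_1=o(x/\Lambda)$. Consequently
$$
\operatorname{Im}\Pi=\frac{y(x-\Lambda c_1)}{|T+c_1|^2}=(1+o(1))\frac yx=(1+o(1))\frac\delta\Lambda.
$$
The second bound in (15) now gives $1\lesssim\Lambda Se^{-S/4}\le S^2e^{-S/4}\to0$, a contradiction.

Lemma 5.1 therefore applies in Case 3 as well. In every case we have found a nonzero eigenvalue in $\mathcal Q$, contrary to stability. ∎

### 5.4 The bound in terms of the winding number

**Proposition 5.6.** *There is a sequence $\epsilon_n\to0$, independent of all control parameters, such that every admissible equilibrium with winding number $m$ has $\gamma\le(1+\epsilon_n)\pi m/n$.*

*Proof.* A stable admissible equilibrium that is not forward has $m>n/2$ and $\gamma<1$, so it satisfies the bound. It therefore suffices to show that $\limsup n\gamma/(\pi m)\le1$ along any sequence of stable, forward, admissible equilibria with $n\to\infty$. By Proposition 5.5, $\gamma\to0$ along such a sequence.

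Let $\nu_n$ be the measure with mass $1/n$ at each point $\gamma c_i$ and mass $(n-1)/n$ at $\gamma\ell/b$. By (6), its first moment is at most $3$. Using the roots $s_k$ of $H$, define
$$
U_n(\zeta)=\frac1n\sum_k\operatorname{Log}\Big(1-\frac{\gamma\zeta}{s_k}\Big),\qquad|\zeta|<1.
$$
Since $|s_k|\ge\gamma$, these functions are locally bounded, and $|U_n^{(l)}(0)|\le3(l-1)!$ for all $l\ge1$. Any subsequence has a further subsequence along which $\nu_n\to\nu$ weakly and $U_n\to U$ locally uniformly.

For real $s\in(0,\gamma)$, (6) and Lemma 5.3 give $0<nh\le8n\lambda\gamma/b\lesssim1$. Expanding (4) and using Jensen's inequality, we find
$$
\frac14\le\frac1{1+\bar cs}\le\frac{F-1}{nh}\le\frac{e^{nh}-1}{nh}\lesssim1.
$$
Take logarithms in (5), divide by $n$, and pass to the limit, which the bound on the first moments permits. We obtain
$$
U(\zeta)=\int\log(1+t\zeta)\,d\nu(t),\qquad0<\zeta<1.
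$$
Differentiate $l$ times and let $\zeta\downarrow0$. Monotone convergence gives $\int t^l\,d\nu\le3$ for every $l\ge1$. Hence $\nu$ is supported in $[0,1]$.

For each fixed $\theta>0$, all but $o(n)$ indices therefore satisfy $\gamma c_i\le1+\theta$. Summing the corresponding bearings gives
$$
\pi m=\sum_i\kappa_i\ge(n-o(n))\arctan\frac{\gamma}{1+\theta}=(1-o(1))\frac{n\gamma}{1+\theta}.
$$
Since $\theta$ is arbitrary, the claim follows. ∎

## 6. The optimal rate

Fix $\lambda$. Let $\Gamma(n,m)$ be the supremum of $\gamma$ over all $\mu,\alpha_0,\dots,\alpha_n$ and all admissible equilibria with winding number $m$. Let $\Gamma(n)=\max_m\Gamma(n,m)$. The preceding bounds combine as follows.

**Theorem 6.1.** *Assume (A1)–(A3), fix $\lambda\in(0,1)$, and let $n\to\infty$.*

*(a) With the absolute constant $C$ of Proposition 5.5,*
$$
\frac23\sqrt{\frac{1-\lambda}{3}}-o(1)\ \le\ \sqrt n\,\Gamma(n)\ \le\ C.
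$$
*The lower bound is achieved by identical agents occupying the $n$ vertices of a regular polygon of any prescribed radius.*

*(b) If $m=o(\sqrt n)$, then $\Gamma(n,m)=(1+o(1))\,\pi m/n$.*

*Proof.* The upper bounds are Propositions 5.5 and 5.6. The lower bound in (b) follows from (8), since $n\tau^2\to0$.

For (a), choose $m$ coprime to $n$ with $\pi m=(1+o(1))\sqrt{\ell n/3}$. Such an $m$ exists by inclusion–exclusion. If $n$ has $k$ distinct prime factors, then any $I$ consecutive integers include at least $I\varphi(n)/n-2^k$ integers coprime to $n$. This is positive for $I=\lceil n^{1/3}\rceil$ and large $n$, because $n/\varphi(n)$ and $2^k$ are both $n^{o(1)}$. Coprimality ensures that the agents occupy distinct vertices. Finally, $\tau=(1+o(1))\sqrt{\ell/(3n)}$, and (8) gives the stated bound. ∎

**Remark 6.2.** By Proposition 5.6, an admissible equilibrium with a rate of order $n^{-1/2}$ must have $m\gtrsim\sqrt n$. Pursuit of distant agents is therefore necessary in this class. It also lowers the gain used in Proposition 4.1, where $\mu R\sim\lambda n/(2\pi m)$ for $m=o(n)$.

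**Remark 6.3.** Propositions 5.5 and 5.6 also cover forward equilibria at which $b_i>0$ for at least half of the agents, because stability then forces (B1).

To see this, note that (2) makes all $|b_i|$ equal, and that
$$
\chi'(0)=2\lambda\prod_i(b_i/2)\sum_i1/b_i.
$$
Stability requires $\chi>0$ on $(0,\infty)$ and $\chi'(0)>0$. Thus the number of negative $b_i$ is even, and $\prod_iN_i\ge0$ on $(0,\infty)$. If some $b_i$ were negative, then $P_i+N_i$ would have a positive root, at which $\chi\le0$. Hence all $b_i$ are equal and positive, and (2) gives (B1).

**Remark 6.4.** The upper bound depends on the agents sharing their parameters. If (A2) and (A3) are dropped, then $a$ and $b_i$ can be prescribed separately for each agent, and (3) still holds. Let $4\mid n$, and take $c_i=1$, $a=1$, $b_n=0$, and $b_i=1$ for $i<n$. As $\ell\to0$,
$$
\chi\to s(s^2+s+1)\big[(s+1)(s^2+s+\tfrac12)\big]^{n-1},
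$$
so the rate tends to $1/2$ for each such $n$.

## 7. Conclusion and Future Work

For admissible equilibria with common gains and a fixed attention weight, the best local rate of beacon-referenced cyclic pursuit has order $n^{-1/2}$. It falls to $(1+o(1))\pi/n$ when the pursuit order agrees with the order on the circle. These are statements about the linearization, and they do not estimate basins of attraction.

The best constant in Theorem 6.1(a) remains undetermined. It is also open whether the upper bounds extend to uneven formations in which some target lies behind its pursuer, or to the branches not covered by (B1) or Remark 6.3.
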